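# Minimax Regret for Contextual Bandits with Biased Surrogate Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which playing one of $K$ arms reveals its true reward and, along a feedback graph with independence number $\alpha$, surrogate rewards with unknown arm-specific biases. For this model of LLM routing, Sridhar et al. state the regret bound $\widetilde O(\min\{\sqrt{KTR},\sqrt{\alpha TR}+\varepsilon_n\sqrt{\alpha KT}\})$, where $R$ is the regret of a regression oracle and $\varepsilon_n$ bounds the surrogate noise. We prove that the minimax regret is $\widetilde\Theta(\sqrt{\alpha TR}+\sigma\sqrt{KT}+K)$, where $\sigma\le1$ bounds the standard deviation of the difference between surrogate and true reward. The upper bound removes the factor $\sqrt\alpha$ from the cost of the biases. The lower bound shows that, with a standard oracle, the earlier bound fails for small $\varepsilon_n$. We also determine the optimal trade-off between exploiting well-specified surrogates and tolerating arbitrary ones. For linear rewards with fixed cliques we give a polynomial-time algorithm. For a black-box oracle our algorithm makes exponentially many calls, and we prove that polynomially many cannot suffice.

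## 1 Introduction

A router for large language models (LLMs) sends each query to one model and sees the quality of that answer alone. A predictor trained offline can estimate how other models would have done, but it may consistently overrate some of them. The router must therefore learn both which model suits which query and how far off the predictor is for each model.

Sridhar, Singh, Mahdavi and Narayanan [1] cast this as a contextual bandit with graph feedback and biased side observations. Their main result, Theorem 4.9, states that their algorithm CABS-D has regret

$$\widetilde O\Big(\min\Big\{\sqrt{KTR},\ \sqrt{\alpha TR}+\varepsilon_n\sqrt{\alpha KT}\Big\}\Big),\qquad R=\mathrm{Reg}_{\mathrm{Sq}}(T).\tag{1}$$

The last term charges each of the $K$ biases the full exploration factor $\alpha$. No lower bound accompanies (1), which leaves the following question.

> *What do unknown surrogate biases cost, and what more must a learner pay if the bias model may be wrong?*

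We answer both parts up to logarithmic factors. Our coupled algorithm, *Optimistically Calibrated Surrogates* (OCS-C), has regret

$$\widetilde O\big(\sqrt{\alpha TR}+\sigma\sqrt{KT}+K\big).\tag{2}$$

Here $\sigma\le\min\{1,\varepsilon_n+\sigma_r\}$, where $\sigma_r$ bounds the standard deviation of the true rewards. With constant noise and $\alpha=R=\sqrt K$, for example, the rate falls from $K^{3/4}\sqrt T$ to $\sqrt{KT}$. The main idea is to subtract a lower confidence bound on each bias. Calibration errors then cost regret only on the arm that is played, and playing that arm reduces its error.

**Contributions.**

- We prove (2) for every class with an online regression oracle, under adaptively chosen contexts and graphs, without knowledge of the noise levels (Theorem 4.6).
- We show that each term of (2) is necessary, even when $\varepsilon_n=0$ (Theorem 5.1). Wherever (1) is smaller than (2) by more than logarithmic factors, no learner with a standard oracle can guarantee it.
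- A decoupled algorithm, OCS-D, attains any target regret $B$ between (2) and $\sqrt{KTR}$ under the bias model, and regret $\widetilde O(KTR/B)$ under arbitrary surrogates. This trade-off is optimal (Theorems 4.9 and 5.2).
- We give a polynomial-time algorithm for linear rewards with fixed cliques (Theorem 4.8), and rule out efficient black-box reductions for general classes (Theorem 5.3).

## 2 Related Work

**Graph feedback and surrogate rewards.** SquareCB [2] has regret $\widetilde O(\sqrt{KTR})$. With unbiased side observations, $K$ can be replaced by $\alpha$ [3, 5, 6], and first-order bounds are now known without contexts [8]. Noisy side observations are treated in [10], and misspecification by a uniform $\epsilon$ is handled at cost $\epsilon T$ in [9]. Other work uses surrogates of the played arm to reduce variance [11, 12] or to decide when to buy the true outcome [13]. To our knowledge, (1) is the only earlier guarantee for the present model.

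**Algorithmic tools.** OCS-C combines Exp4 [4], implicit exploration [6, 7] and empirical Bernstein intervals [28]. Running exponential weights on optimistic estimates is familiar from policy optimization [14]. Our conversion of an oracle into experts adapts the correction lists of [15] and the random-label arguments of [16, 17]. The linear algorithm uses the layers of SupLinRel and SupLinUCB [24, 25].

**Robustness and lower bounds.** Marinov and Zimmert [18] found a trade-off of the same product form as ours for model selection, and [19] gives a related impossibility for loss predictors. Our noiseless instances descend from apple tasting [20, 21]. We analyze them with the inclusion–exclusion method for limited independence [22]. Hazan and Koren [23] separated statistical from oracle-efficient regret for optimization oracles.

## 3 Problem Setting

Let $K,T\ge2$ and $\Lambda=\ln(2KT^2)$. In round $t$ the learner sees a context $x_t$ and a directed graph $G_t$ on $[K]$. Both may depend on the past. Each graph has all self-loops and independence number at most a known $\alpha\le K$. Write $\mathcal N_t(i)$ for the out-neighborhood of $i$.

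The learner draws an arm $i_t$. It observes a true reward $r_t\in[0,1]$ and surrogates $s_{t,j}\in[0,1]$ for all $j\in\mathcal N_t(i_t)$. As in [1], this includes $j=i_t$. Let $\mathcal H_t$ contain everything that precedes the draw of $i_t$. With mean reward function $f^\star$, the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_i f^\star(x_t,i)-f^\star(x_t,i_t)\Big).$$

An *expert* $e$ maps $x_1,\dots,x_t$ to an arm $a_t(e)$. A set of $N\ge3$ experts is a *$\nu$-cover* of a class $\mathcal F$ if, for every $f\in\mathcal F$ and every context sequence, some expert satisfies $f(x_t,a_t(e))\ge\max_if(x_t,i)-\nu$ for all $t$. The greedy policies of a finite class, repeated if necessary, form a $0$-cover.

## 4 The Proposed Algorithms

We first present OCS-C, which trusts the bias model. We then present OCS-D, which checks OCS-C against a learner that uses only true rewards.

### 4.1 A coupled algorithm with minimax regret

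Each arm keeps a *record* of the differences $s_{t,i_t}-r_t$ from the rounds in which it was played. Suppose that before round $t$ the record of arm $j$ has $n\ge1$ entries, with mean $\hat b_{t,j}$ and sum of squared deviations $V$. Its *radius* is

$$c_{t,j}=\big(4\sqrt{\Lambda V}+8\Lambda\big)/n.$$

For an empty record, set $\hat b_{t,j}=0$ and $c_{t,j}=1$.

> **Algorithm 1 (OCS-C).** Take $N$ experts, uniform weights $q_1$, and $\eta=\sqrt{\ln N/(9\alpha\Lambda T)}$. In round $t$:
>
> 1. Set $p_{t,i}=\sum_{e:a_t(e)=i}q_t(e)$ and $W_{t,j}=\sum_{i:j\in\mathcal N_t(i)}p_{t,i}$. Play $i_t\sim p_t$.
> 2. For $j\in\mathcal N_t(i_t)$, set $\ell_{t,j}=(2-s_{t,j}+\underline b_{t,j})/3$, where $\underline b_{t,j}=\max\{-1,\hat b_{t,j}-c_{t,j}\}$.
> 3. Set $\hat\ell_{t,j}=\ell_{t,j}\mathbf 1\{j\in\mathcal N_t(i_t)\}/(W_{t,j}+\eta)$ and $q_{t+1}(e)\propto q_t(e)\exp(-\eta\hat\ell_{t,a_t(e)})$.
> 4. Add $s_{t,i_t}-r_t$ to the record of arm $i_t$.

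The analysis uses three assumptions.

**Assumption 4.1 (Realizability).** $\mathbb E[r_t\mid\mathcal H_t,i_t]=f^\star(x_t,i_t)$, where $f^\star$ belongs to a class $\mathcal F$ of $[0,1]$-valued functions.

**Assumption 4.2 (Regression oracle).** A deterministic online predictor and a number $R\in[1,T]$ are given. On every sequence of at most $T$ examples $((x_k,j_k),y_k)$ with $y_k\in[-1,2]$, its predictions satisfy

$$\sum_k(\hat y_k-y_k)^2-\sum_k(f(x_k,j_k)-y_k)^2\le R\qquad\text{for all }f\in\mathcal F.$$

This is the standard condition of [2, 3], with labels in the range of a de-biased surrogate. The corresponding assumption in [1] cites [3], but is worded as a bound on the distance to $f^\star$ for arbitrary labels. Read literally, it would let a learner submit dummy labels for all arms and obtain regret $2\sqrt{TR}$ with no feedback at all. We therefore read (1) with the standard condition.

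The oracles of [1, 3] are *batch* oracles: they predict for all observed arms before seeing any label of the round. This can inflate $R$ by the batch size [26]. We need only one example at a time.

**Assumption 4.3 (Bias model).** For $j\in\mathcal N_t(i_t)$, we have $s_{t,j}=f^\star(x_t,j)+b_j+\xi_{t,j}$, where $b_j$ is fixed and $\mathbb E[\xi_{t,j}\mid\mathcal H_t,i_t]=0$.

Boundedness forces $|b_j|\le1$. The noise may be correlated across arms and with $r_t$. Let $\varepsilon_n$ bound $|\xi_{t,j}|$, and let $\sigma^2\le1$ bound $\mathrm{Var}(s_{t,i_t}-r_t\mid\mathcal H_t,i_t)$. The learner knows neither quantity.

The first lemma below controls calibration, and the second supplies the experts. All proofs are in Appendix A.

**Lemma 4.4 (Calibration).** Under Assumptions 4.1 and 4.3, with probability at least $1-1/T$ we have $|\hat b_{t,j}-b_j|\le c_{t,j}$ for all $t,j$. Moreover,

$$\mathbb E\sum_tc_{t,i_t}\le4\sigma\Lambda\sqrt{KT}+9K\Lambda^2.$$

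Both claims remain true if the records and the sum are restricted to rounds selected before their feedback is seen.

**Lemma 4.5 (From an oracle to experts).** Under Assumption 4.2, $\mathcal F$ has a $\nu$-cover with $\nu\le14\sqrt{R/T}$ and $\ln N\le8R\Lambda$. Its advice can be computed from finitely many oracle calls, with no other access to $\mathcal F$.

**Theorem 4.6 (Main theorem).** Under Assumptions 4.1 and 4.3, OCS-C with a $\nu$-cover of size $N$ satisfies

$$\mathbb E[\mathrm{Reg}_T]\le R_C:=\nu T+36\sqrt{\alpha\Lambda T\ln N}+8\sigma\Lambda\sqrt{KT}+19K\Lambda^2.$$

In particular, under Assumption 4.2,

$$\mathbb E[\mathrm{Reg}_T]=O\big(\Lambda\sqrt{\alpha TR}+\sigma\Lambda\sqrt{KT}+K\Lambda^2\big).$$

**Corollary 4.7 (Finite classes).** With the greedy policies of a finite class as experts, OCS-C has regret $\widetilde O(\sqrt{\alpha T\ln|\mathcal F|}+\sigma\sqrt{KT}+K)$ and takes $O(K|\mathcal F|+K^2)$ time per round.

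**Category-specific biases.** Suppose the bias also depends on an observed query category with $C$ values, an extension proposed in [1]. Keep one record per arm and category. The same proof gives Theorem 4.6 with $CK$ in place of $K$, including inside $\Lambda$.

**Linear rewards.** For graphs made of cliques of size $m+1$, the linear corollary of [1] has the bias term $\varepsilon_nK\sqrt{T/(m+1)}$. When the cliques are fixed, we replace it by $\sigma\sqrt{KT}+K$ efficiently.

**Theorem 4.8 (Linear rewards with $m$-feedback).** Let Assumptions 4.1 and 4.3 hold with $f^\star(x,j)=x^\top\theta_j$, where $x$ and $\theta_j$ lie in the unit ball of $\mathbb R^d$. Suppose the graph is a fixed disjoint union of cliques of size $m+1$, the contexts are fixed in advance, and the feedback is drawn independently across rounds. Then a polynomial-time algorithm achieves

$$\mathbb E[\mathrm{Reg}_T]=\widetilde O\Big(\sqrt{\tfrac{dKT}{m+1}}+\sigma\sqrt{KT}+K\Big).$$

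### 4.2 A decoupled method with the optimal robustness trade-off

The bound (1) is derived under the bias model. We now also ask for a guarantee when that model fails. Let $\mathsf B(\rho)$ be the reward-only learner that runs steps 1 and 3 of Algorithm 1 with self-loops only, losses $1-r_t$, and $\eta=\sqrt{\ln N/(\rho KT)}$. Put

$$R_S=\nu T+4\sqrt{KT\ln N}.$$

> **Algorithm 2 (OCS-D).** Take an audit rate $\rho\in(0,1/2]$ and set $D_0=0$. In round $t$:
>
> 1. After seeing $x_t$ and $G_t$, draw $z_t\sim\mathrm{Ber}(\rho)$.
> 2. If $z_t=1$, let $\mathsf B(\rho)$ play and update. Otherwise let OCS-C play and update. The experts see every context.
> 3. Set $D_t=D_{t-1}+\big(\frac{z_t}{\rho}-\frac{1-z_t}{1-\rho}\big)r_t$.
> 4. If $D_t\ge R_S/\sqrt\rho$, give all remaining rounds to a fresh copy of $\mathsf B(1)$.

**Theorem 4.9.** Under Assumption 4.1, OCS-D with a $\nu$-cover has expected regret at most $5R_S/\sqrt\rho$ for arbitrary surrogates in $[0,1]$. If Assumption 4.3 also holds, its expected regret is at most $3R_C+\sqrt\rho R_S$.

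Under Assumption 4.2, $R_S=\widetilde O(\sqrt{KTR})$. For $B\in[R_C,R_S]$, the choice $\sqrt\rho=B/(2R_S)$ gives regret $O(B)$ under the bias model and $\widetilde O(KTR/B)$ without it.

## 5 Lower Bounds

Throughout this section, $c$ and $C$ are positive universal constants.

### 5.1 The minimax rate

**Theorem 5.1.**

(a) Let $L\ge2$ and $1\le\alpha<K$ be integers, and let $T\ge C\alpha L$. There are a class with $\ln|\mathcal F|\le L\Lambda$ and a graph with independence number $\alpha$ such that every learner has expected regret at least $c\sqrt{\alpha LT}$ on some instance with $b=0$ and $\varepsilon_n=\sigma=0$.

(b) Let $T\ge K$ and $\sigma\in[0,1]$. There is a class with a batch oracle of regret at most $8(1+\ln K)$ such that every learner has expected regret at least $c(\sigma\sqrt{KT}+K)$ on some instance with the complete graph and $\varepsilon_n=0$.

Every finite class has an oracle with regret $8\ln|\mathcal F|$, by (5) below. Hence Theorem 4.6 is tight up to logarithmic factors. On the instances in (b), the bound (1) would give $\widetilde O(\sqrt T)$, whereas the regret is $\Omega(\sqrt{KT})$ for constant $\sigma$.

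### 5.2 The price of robustness

**Theorem 5.2.** Let $L\ge2$ be an integer, $T\ge CL$, and $1\le B\le\sqrt{KLT}$. There is a class with $\ln|\mathcal F|\le L\Lambda$ for which the following holds on any graph. If a learner has expected regret at most $B$ whenever the surrogates equal $f^\star$ exactly, then it has expected regret at least $c\min\{T,KLT/B\}$ on some realizable instance with misspecified surrogates.

Thus Theorem 4.9 is tight up to logarithmic factors. No learner can gain a polynomial factor from good surrogates and also keep the reward-only rate under arbitrary ones.

### 5.3 The number of oracle calls

A *reduction* is a learner whose only access to $\mathcal F$ is to request the oracle's predictions after histories of its choice, with labels in $[-1,2]$. It may invent data, replay data and run many copies of the oracle. Its *cost* is the number of distinct histories it uses, counting their prefixes.

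**Theorem 5.3.** Let $K$ be sufficiently large and $T=\lfloor K^{3/2}/\ln^3K\rfloor$. For every reduction of cost at most $e^{\sqrt K}$, there are an instance satisfying Assumptions 4.1 and 4.3 on the complete graph, and a batch oracle with $R=14K$, such that $\mathbb E[\mathrm{Reg}_T]\ge T/4$.

On these instances both (1) and (2) are $\widetilde O(T^{5/6})$. So no reduction of polynomial cost attains either bound.

## 6 Conclusion and Limitations

Unknown arm-specific biases add $\widetilde\Theta(\sigma\sqrt{KT}+K)$ to the minimax regret, with no factor depending on $\alpha$ or $R$. Protection against arbitrary surrogates has a separate price, which OCS-D matches.

Our bounds leave logarithmic gaps and use known values of $\alpha$ and $R$. The general algorithm takes exponential time, while the efficient linear algorithm needs fixed cliques and oblivious contexts. Theorem 5.3 concerns one parameter regime and one type of oracle, so stronger oracles may still permit efficient algorithms. We have run no experiments.

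## Appendix A. The Technical Proofs

Sections A.1–A.3 prove the upper bounds, and Sections A.4–A.5 prove the lower bounds.

### A.1 The coupled algorithm

**High-level proof sketch.** Exponential weights competes with the best expert on the optimistically shifted rewards, whatever the shifts are. Undoing the shift helps on the comparator's arm and costs at most twice the radius on the played arm. To build the experts, we show that the oracle can locate $f^\star(x_t,j)$ to within $O(\sqrt{R/T})$ after at most $8R$ corrections, and we enumerate the possible corrections.

**Proof of Lemma 4.4.** Fix $j$, and let $X_1,X_2,\dots$ be the entries of its record minus $b_j$. They are martingale differences with $|X_u|\le2$ and conditional variance at most $\sigma^2$.

We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$. Hence $\exp(\lambda\sum X_u-\lambda^2\sum X_u^2)$ is a supermartingale for $|\lambda|\le1/4$. Apply Ville's inequality to every arm and every $\lambda=\pm1/k$ with $k\in\{4,\dots,T+3\}$. With probability at least $1-2KTe^{-\Lambda}=1-1/T$, none of these processes ever exceeds $e^\Lambda$.

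On this event, consider a record with $n\ge1$ entries and put $\delta=|\hat b_{t,j}-b_j|\le2$. Since $\sum X_u^2=V+n\delta^2$,

$$n\delta\le k\Lambda+\frac{V+n\delta^2}{k}\le k\Lambda+\frac Vk+\frac{n\delta}2.$$

The choice $k=4+\lfloor\sqrt{V/\Lambda}\rfloor$ is allowed because $V\le T$. It gives $n\delta\le8\Lambda+4\sqrt{\Lambda V}$, which is the first claim.

For the second claim, empty records contribute at most $K$. The terms $8\Lambda/n$ contribute at most $8K\Lambda^2$, since $\sum_{n\le T}1/n\le\Lambda$. Let $V_{j,n}$ be the value of $V$ for arm $j$ after $n$ entries, or zero if there are never that many. Then $\mathbb EV_{j,n}\le n\sigma^2$. By Cauchy–Schwarz and Jensen, the remaining terms contribute at most

$$4\sqrt{\Lambda T\sum_{j,n}\mathbb EV_{j,n}/n^2}\le4\sigma\Lambda\sqrt{KT}.$$

Selecting rounds before their feedback is seen preserves the martingale property, so the restricted version follows in the same way. ∎

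**Proof of Lemma 4.5.** Let $\beta=1/\lfloor\sqrt{T/R}\rfloor$, so that $\sqrt{R/T}\le\beta\le2\sqrt{R/T}$. We use the grid $\{0,\beta,\dots,1\}$.

Fix an oracle history $h$ and a point $z=(x,j)$. When examples $(z,y_1),\dots,(z,y_n)$ are appended to $h$, define the *gain* of a number $a$ as

$$\sum_{k\le n}\big[(\hat y_k-y_k)^2-(a-y_k)^2\big].$$

Call a grid value $v$ *profitable* at $(h,z)$ if some sequence of at most $1/(16\beta^2)$ labels from $[-1,2]\cap\frac\beta2\mathbb Z$ gives gain at least $1/8$ to every $a$ with $|a-v|\le\beta/2$. Call such a sequence a *witness*. Finitely many oracle calls decide whether a witness exists.

*Step 1: of two grid values $v$ and $v'\ge v+4\beta$, at least one is profitable.* Put

$$\bar v=\frac{v+v'}2,\qquad g=\frac{v'-v}2\in[2\beta,1/2],\qquad n=\Big\lfloor\frac1{4g^2}\Big\rfloor.$$

Use the labels $y_k=\bar v+\epsilon_k$ with independent uniform signs $\epsilon_k$. Let $S=\sum_k\epsilon_k$ and $A=-2\sum_k\epsilon_k(\hat y_k-\bar v)$. The gain of $a$ equals

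$$\sum_k(\hat y_k-\bar v)^2+A+2(a-\bar v)S-n(a-\bar v)^2.$$

Select $v'$ if $S\ge0$ and $v$ otherwise. Since $\beta/2\le g/4$, every $a$ within $\beta/2$ of the selected value has gain at least

$$A+\tfrac32g|S|-\tfrac{25}{16}ng^2.$$

We have $\mathbb EA=0$, and $\mathbb E|S|\ge\sqrt{n/2}$ by Khintchine's inequality. So the last display has expectation at least $\frac{3}{2\sqrt2}\zeta-\frac{25}{16}\zeta^2$, where $\zeta=g\sqrt n\in[\frac1{2\sqrt2},\frac12]$. This concave function exceeds $1/8$ at both endpoints. Hence some sign sequence is a witness for the value it selects.

*Step 2: the experts.* An expert is a set of at most $8R$ triples $(t,j,v)$, with $v$ on the grid and the pairs $(t,j)$ distinct. The number of experts is at most

$$\big(1+KT(\sqrt T+1)\big)^{8R}\le e^{8R\Lambda}.$$

Each expert keeps a private history $h$, initially empty, and visits the pairs $(t,j)$ in lexicographic order, with $z=(x_t,j)$.

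- If its set contains $(t,j,v)$, it predicts $v$. If $v$ is profitable, it also appends the first witness for $v$ to $h$.
- Otherwise it predicts the smallest unprofitable value, or $0$ if there is none.

In each round it recommends an arm with the largest prediction.

*Step 3: covering.* Fix $f$ and the contexts. Follow the procedure above, and include $(t,j,v)$ exactly when the grid value $v$ nearest to $f(x_t,j)$ is profitable. Each inclusion raises the oracle's regret against $f$ by at least $1/8$.

After $\lfloor8R\rfloor+1\le9R$ inclusions, the regret would exceed $R$ on a history of length at most $9R/(16\beta^2)\le T$. This contradicts Assumption 4.2, so the resulting set is an expert.

At an included pair, its error is at most $\beta/2$. At any other pair, both $v$ and the prediction are unprofitable, so by Step 1 the error is at most $3\beta+\beta/2$. Its recommendations are therefore $7\beta$-optimal. ∎

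The next lemma is the analysis of implicit exploration from [6, 7], in the form we need.

**Lemma A.1 (Exponential weights).** Run steps 1 and 3 of Algorithm 1, with any $\eta>0$, on rounds whose selection is $\mathcal H_t$-measurable. Suppose $\ell_{t,j}\in[0,1]$ and $\mathbb E[\ell_{t,j}\mid\mathcal H_t,i_t]=\mu_{t,j}$ for $j\in\mathcal N_t(i_t)$, where $\mu_t\in[0,1]^K$ is $\mathcal H_t$-measurable. Put $Q_t=\sum_jp_{t,j}/(W_{t,j}+\eta)$. Then, summing over the selected rounds,

$$\mathbb E\Big[\sum_t\mu_{t,i_t}-\min_e\sum_t\mu_{t,a_t(e)}\Big]\le\frac{2\ln N}\eta+\frac{3\eta}2\,\mathbb E\sum_tQ_t.$$

*Proof.* The usual potential bound for nonnegative losses gives

$$\sum_t\langle p_t,\hat\ell_t\rangle-\min_e\sum_t\hat\ell_{t,a_t(e)}\le\frac{\ln N}\eta+\frac\eta2\sum_{t,j}p_{t,j}\hat\ell_{t,j}^2.$$

Given $\mathcal H_t$, arm $j$ is observed with probability $W_{t,j}$. Therefore

$$\mathbb E\Big[\sum_jp_{t,j}\hat\ell_{t,j}^2\Bigm|\mathcal H_t\Big]\le Q_t,\qquad\mathbb E[\langle p_t,\hat\ell_t\rangle\mid\mathcal H_t]\ge\langle p_t,\mu_t\rangle-\eta Q_t.$$

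For an observed arm $j$, put $y=\eta\ell_{t,j}/W_{t,j}$. Then $\eta\hat\ell_{t,j}\le y/(1+y)\le\ln(1+y)$. It follows that $\mathbb E[e^{\eta\hat\ell_{t,j}}\mid\mathcal H_t]\le1+\eta\mu_{t,j}\le e^{\eta\mu_{t,j}}$.

Thus $\exp(\eta\sum_t(\hat\ell_{t,a_t(e)}-\mu_{t,a_t(e)}))$ has mean at most one for each expert. Summing over experts and applying Jensen gives

$$\mathbb E\max_e\sum_t(\hat\ell_{t,a_t(e)}-\mu_{t,a_t(e)})\le\frac{\ln N}\eta.$$

Combining the three displays proves the claim. ∎

**Proof of Theorem 4.6.** We may assume $\eta\le1$, since otherwise $R_C\ge T$.

Lemma 5 of [5] states the following. Suppose a directed graph with self-loops has independence number $\alpha'$, and weights $u_j\ge\epsilon$ with $0<\epsilon<1/2$ sum to at most one. Then

$$\sum_j\frac{u_j}{\sum_{i\to j}u_i}\le4\alpha'\ln\frac{4K}{\alpha'\epsilon}.$$

Take $u_j=(p_{t,j}+\eta/K)/2$ and use $1/\eta\le3\sqrt{K\Lambda T}$. This gives

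$$Q_t\le4\alpha\ln(8K^2/\eta)\le12\alpha\Lambda.\tag{3}$$

Let $w_{t,j}=b_j-\underline b_{t,j}\in[-2,2]$. The losses lie in $[0,1]$ and have means $\mu_{t,j}=(2-f^\star(x_t,j)-w_{t,j})/3$. For every arm $a$,

$$f^\star(x_t,a)-f^\star(x_t,i_t)=3(\mu_{t,i_t}-\mu_{t,a})+(w_{t,i_t}-w_{t,a}).\tag{4}$$

Sum (4) with $a=a_t(e)$, where $e$ covers $f^\star$ on the realized contexts. This expert may be random, which Lemma A.1 permits. The left side is at least $\mathrm{Reg}_T-\nu T$.

By Lemma A.1 and (3), the first term on the right has expected sum at most $36\sqrt{\alpha\Lambda T\ln N}$.

On the event of Lemma 4.4, $0\le w_{t,j}\le2c_{t,j}$ for all $t,j$, so the second term is at most $2c_{t,i_t}$. The complementary event contributes at most $4T\cdot(1/T)$. The second term therefore has expected sum at most $8\sigma\Lambda\sqrt{KT}+18K\Lambda^2+4$.

This proves the bound $R_C$. Lemma 4.5 gives the oracle form, and the greedy cover gives Corollary 4.7. Since Lemmas 4.4 and A.1 allow selected rounds, the same bound holds on the rounds that OCS-D assigns to OCS-C. ∎

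### A.2 Linear rewards

**Proof of Theorem 4.8.** Let $\bar x=(x,1)$ and $\vartheta_j=(\theta_j,b_j)$, so that the surrogate mean is $\bar x^\top\vartheta_j$. There are $\kappa=K/(m+1)$ cliques.

*Algorithm.* Use layers $l=1,\dots,J$, where $J=\lceil\log_2T\rceil$. Each layer has its own calibration records and, for each clique, a set $\Psi$ of past rounds. For an arm $j$ in that clique, define

$$M=2I+\sum_{u\in\Psi}\bar x_u\bar x_u^\top,\qquad\hat\vartheta_j=M^{-1}\sum_{u\in\Psi}\bar x_us_{u,j},\qquad\omega_j=(2+\sqrt\Lambda)\|\bar x_t\|_{M^{-1}}.$$

Start each round at layer 1 with all arms active. At layer $l$, apply the first rule that fits.

1. If an active arm has $\omega_j>2^{-l}$, play the first such arm and add $t$ to its clique's set in this layer.
2. If an active arm has calibration radius above $2^{-l}$, play the first such arm and update its record in this layer.
3. Otherwise discard the arms whose estimate $\bar x_t^\top\hat\vartheta_j-\hat b_j$ is more than $4\cdot2^{-l}$ below the largest active estimate, and move to the next layer.

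After layer $J$, play any active arm.

*Confidence bounds.* Condition on the feedback from all rounds that stop below layer $l$. This fixes the rounds reaching layer $l$ and their active sets. It also fixes that layer's sets $\Psi$, because rule 1 looks only at contexts and active sets. The surrogates stored in these sets therefore remain independent across rounds, with the stated means.

The ridge bias of $\bar x_t^\top\hat\vartheta_j$ is at most $2\|\bar x_t\|_{M^{-1}}$, since $\|\vartheta_j\|\le\sqrt2$. The squared coefficients of its noise terms sum to at most $\|\bar x_t\|_{M^{-1}}^2$. By Hoeffding's inequality, its error exceeds $\omega_j$ with probability at most $2e^{-2\Lambda}$.

A union bound, together with Lemma 4.4 in each layer, makes all widths and radii valid with probability at least $1-(J+1)/T$.

*Regret.* On this event, rule 3 uses estimates accurate to $2\cdot2^{-l}$. It keeps an optimal arm, and every survivor has gap at most $8\cdot2^{-l}$. A round that stops at layer $l$ thus costs at most $16\cdot2^{-l}$, which is at most 16 times the width or radius that stopped it. Rounds that pass every layer cost at most 8 in total.

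Within each set $\Psi$, the values $\|\bar x_t\|_{M^{-1}}^2$ at the times of insertion are at most one. Their sum is therefore at most $2\ln\det(M_{\rm final}/2)\le2(d+1)\Lambda$. Cauchy–Schwarz over the $J\kappa$ sets and Lemma 4.4 give

$$\mathbb E[\mathrm{Reg}_T]\le16(2+\sqrt\Lambda)\sqrt{2(d+1)\Lambda J\kappa T}+16J\big(4\sigma\Lambda\sqrt{KT}+9K\Lambda^2\big)+J+9.\qquad∎$$

### A.3 The decoupled algorithm

**Proof of Theorem 4.9.** Consider the run in which step 4 of Algorithm 2 is disabled. It agrees with the real run until the switch. Let $g_t^{\mathsf C},g_t^{\mathsf B}\in[0,1]$ be the expected one-round regrets of the two learners' distributions, computed before $z_t$ is drawn. Let $U_{\mathsf C},U_{\mathsf B}$ be their sums over all $T$ rounds, and put $\theta=R_S/\sqrt\rho$.

Theorem 4.6, and Lemma A.1 with $Q_t\le K$, give

$$(1-\rho)\,\mathbb EU_{\mathsf C}\le R_C,\qquad\rho\,\mathbb EU_{\mathsf B}\le\rho\nu T+\tfrac72\sqrt{\rho KT\ln N}\le\sqrt\rho R_S.$$

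In particular, $\mathbb EU_{\mathsf B}\le\theta$. Likewise, the fresh learner has conditional expected regret at most $R_S$ after a switch.

We can write $D_t=\sum_{u\le t}(g_u^{\mathsf C}-g_u^{\mathsf B})+M_t$, where $M_t$ is a martingale whose increments have conditional variance at most $2/\rho$. By Doob's inequality, $M^*=\max_t|M_t|$ satisfies $\mathbb EM^*\le3\sqrt{T/\rho}$.

*Arbitrary surrogates.* Let $\tau$ be the switching round, or $T$ if there is none. Since $D_{\tau-1}<\theta$,

$$\sum_{t\le\tau}g_t^{\mathsf C}\le1+\theta+U_{\mathsf B}+M^*.$$

The total expected regret is at most $1+\theta+(1+\rho)\theta+3\sqrt{T/\rho}+R_S\le5\theta$.

*Under the bias model.* A switch implies $U_{\mathsf C}+M^*\ge\theta$. By Markov's inequality, the expected regret after the switch is at most

$$R_S\cdot\frac{2R_C+3\sqrt{T/\rho}}\theta=2\sqrt\rho R_C+3\sqrt T\le2R_C.$$

The expected regret before the switch is at most $R_C+\sqrt\rho R_S$. ∎

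### A.4 Statistical lower bounds

We use one standard fact [27, Section 3.3]. For predictions in $[0,1]$ and labels in $[-1,2]$, the square loss is $1/8$-exp-concave. Hence the exponentially weighted average with rate $1/8$ and prior $\pi$ has regret against $f$ at most

$$8\ln\frac1{\pi(\{f':f'=f\text{ on all examples}\})}.\tag{5}$$

The next lemma provides a small class whose rewards look independent to a learner that explores little.

**Lemma A.2 (Sparse bits).** Let $L\ge2$ and $k\le K$, and let $p$ be a power of $1/2$. Put $\lambda=Tkp$, and suppose that

$$kp\le1/24,\qquad\lambda\ge24L,\qquad n\le Tk,\qquad np\le L/20.$$

There is a random array $Z\in\{0,1\}^{T\times k}$, supported on at most $(2KT)^L$ arrays, with two properties.

(i) With probability at least $5/6$, at least $\lambda/4$ rows contain a one.

(ii) Let a deterministic procedure adaptively read $n$ distinct entries, obtaining a string $Y$. For every $E\subseteq\{0,1\}^n$,

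$$\Pr(Y\in E\text{ and }Y\text{ has fewer than }L\text{ ones})\ge\mathrm{Ber}(p)^{\otimes n}(E)-1/12.$$

*Proof.* Take a binary field of size $q\in[KT,2KT)$ and assign distinct field elements to the entries. Evaluate a uniformly random polynomial of degree less than $L$ at these elements. Set an entry to one if its value lies in a fixed set of size $pq$, which is an integer because $p\ge1/(KT)$. The entries are $L$-wise independent $\mathrm{Ber}(p)$ variables.

(i) Let $X$ count the ones, and let $X'$ count the pairs of ones that share a row. At least $X-X'$ rows contain a one. Chebyshev's inequality gives $\Pr(X<\lambda/2)\le4/\lambda\le1/12$. Markov's inequality gives $\Pr(X'>\lambda/4)\le2kp\le1/12$.

(ii) The claim is immediate if $n<L$. Otherwise fix a string $y$ with $a<L$ ones. The event $Y=y$ says that $a$ specified entries are one and $n-a$ others are zero.

Expand the condition on the zeros by inclusion–exclusion. The truncations at orders $L-a-1$ and $L-a$ bracket the probability, and they are the same as under full independence. So $\Pr(Y=y)$ is within $\binom{n-a}{L-a}p^L$ of its independent value. Summed over all such strings, these errors total $(2^L-1)\binom nLp^L$.

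Under independence, at least $L$ ones appear with probability at most $\binom nLp^L$. The total loss is therefore at most $(2enp/L)^L\le(e/10)^2<1/12$. ∎

In the next two proofs $x_t=t$. Arm 1 is *safe*, with reward $1/2$, and the other arms are *risky*. We apply (ii) after fixing the learner's random seed. If the learner reads fewer than $n$ entries, we pad its reading with unread ones.

**Proof of Theorem 5.1.** (a) Split the risky arms into $\alpha$ nonempty cliques. Every risky arm also points to the safe arm, which points only to itself. This graph has independence number $\alpha$.

The arms in clique $j$ have the deterministic reward $Z_{t,j}$, and all surrogates equal the rewards. The class has one function for each array in the support of $Z$. A risky play reads exactly one entry, and a safe play reads none.

Take $k=\alpha$ and $n=\lfloor\sqrt{\alpha LT}\rfloor$. Let $p$ be the largest power of $1/2$ that is at most $\frac1{24}\sqrt{L/(\alpha T)}$. For large $C$, Lemma A.2 applies and $n\ge\lambda\ge\sqrt{\alpha LT}/48$.

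With probability at least $3/4$, the event in (i) holds and the first $n$ entries read contain fewer than $L$ ones. If the learner then makes at least $n$ risky plays, it loses at least $(n-L)/2$. Otherwise it loses at least $(\lambda/4-L)/2$. Both quantities are at least $\lambda/16$. Averaging over $Z$ yields a fixed hard instance.

(b) Use a single context and $s_{t,j}=0$. This satisfies Assumption 4.3 with $b_j=-f^\star(j)$ and $\varepsilon_n=0$, and the surrogates carry no information.

The proof of Theorem 5.1 in [4] shows the following for $T\ge K$ and a suitable $\Delta$. If one uniformly random Bernoulli arm has mean $1/2+\Delta$ and the others have mean $1/2$, then every learner has expected regret at least $\sqrt{KT}/20$. Multiplying the rewards by $\sigma$ gives regret $\sigma\sqrt{KT}/20$ and variance at most $\sigma^2$.

If instead one uniformly random arm always pays one and the others pay zero, the expected regret is at least $(K-1)/2$. Use whichever class gives the larger bound.

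In either class each arm has a high and a low value. Run the predictor (5) separately for each arm, with prior $1/K$ on the high value. A batch contains each arm at most once, so this is a batch oracle. Its regret is at most $8\ln K+8(K-1)\ln\frac K{K-1}\le8(1+\ln K)$. ∎

**Proof of Theorem 5.2.** Take $k=K-1$ and $n=\lceil16B\rceil$. Let $p$ be the largest power of $1/2$ that is at most $\min\{1/(24K),L/(20n)\}$. Then

$$\lambda\ge\min\{T/96,\ KLT/(1360B)\},$$

and Lemma A.2 applies for large $C$.

The class contains a function $f_0$, under which the risky rewards are independent $\mathrm{Ber}(p)$ variables. For each array in the support of $Z$, it also contains a function $f_Z$, under which the risky rewards are the entries of that array. The surrogates always equal $f_0$.

Under $f_0$ the surrogates are exact and each risky play costs at least $1/4$. By Markov's inequality, the learner makes fewer than $n$ risky plays with probability at least $3/4$.

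Now draw $f_Z$ at random. By Lemma A.2, with probability at least $3/4-1/12-1/6=1/2$, the learner collects fewer than $L$ ones in the whole run while at least $\lambda/4$ rounds offer one. Its expected regret is therefore at least $\lambda/32$. ∎

### A.5 The lower bound on oracle calls

**High-level proof sketch.** The oracle ignores $f^\star$ until some history makes its regret large. We add a small hidden offset to each arm and let the bias cancel it in the surrogates. Unless the learner knows many of these offsets, $f^\star$ fits its submitted labels too poorly to force the oracle to react.

**Proof of Theorem 5.3.** All asymptotics are as $K\to\infty$.

*Instance.* Let $x_t=t$ and $u=\sqrt{512\ln K/K}$. Draw independent $Z_{t,j}\sim\mathrm{Ber}(1/K)$ and uniform signs $\tau_j$. Set

$$f^\star(t,j)=\tfrac14+u\tau_j+\tfrac12Z_{t,j},\qquad\mathcal F=\{f^\star\}.$$

The surrogates are independent $\mathrm{Ber}(\frac14+\frac12Z_{t,j})$ variables, so $b_j=-u\tau_j$. If the $n$-th play of arm $j$ occurs in round $t$, it pays $(Z_{t,j}+Y_{j,n})/2$. Here the $Y_{j,n}\sim\mathrm{Ber}(\frac12+2u\tau_j)$ are independent given the signs.

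*Oracle.* Let $P$ run the predictor (5) separately for each arm over the functions $t\mapsto\frac14+ua+\frac12z_t$. Its prior takes $a$ uniform on $\{-1,0,1\}$ and the $z_t$ independent $\mathrm{Ber}(1/K)$. Thus $P$ does not depend on the instance.

For a history $h$ of batches, let $\Phi(h)$ be the loss of $P$ minus the loss of $f^\star$. The oracle predicts as $P$ while every prefix of its history has $\Phi\le10K$, and as $f^\star$ afterwards. One batch adds at most $4K$ to $\Phi$, so its regret never exceeds $14K$.

*Simulation.* Run the learner with $P$ in place of the oracle. Then $i_t$ is independent of the row $Z_{t,\cdot}$. The expected regret per round is at least

$$\tfrac12(1-1/e)-\tfrac1{2K}-2u>0.3.$$

It suffices to show that, with probability $1-o(1)$, every history used in this simulation has $\Phi\le10K$. On that event the real and simulated runs coincide.

*What the learner knows.* Put $n_0=\lceil K/\ln^3K\rceil$. Call an arm *exposed* if it is played more than $n_0$ times. At most $\sqrt K$ arms are exposed. Let $\mathcal V$ consist of:

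- the learner's random seed, all surrogates, and the played bits $Z_{t,i_t}$;
- the values $Y_{j,1},\dots,Y_{j,n_0}$ of every arm;
- the sign and all values $Y_{j,n}$ of every exposed arm.

Then $\mathcal V$ determines every history that the learner uses. Whether a bit is played or an arm is exposed depends only on data already revealed. So, given $\mathcal V$, the unplayed bits and unexposed signs are mutually independent. By Bayes' rule, each unplayed bit equals one with probability at most $3/K$.

By Hoeffding's inequality, with probability at least $1-2/K$, every arm satisfies

$$\Big|\sum_{n\le n_0}(2Y_{j,n}-1)\Big|\le4un_0+2\sqrt{n_0\ln K}.$$

The posterior log-odds of each unexposed sign are then $O(u^2n_0+u\sqrt{n_0\ln K})=o(1)$ in absolute value. Each of its two values thus has probability at least $1/4$. Also, by Markov's inequality, with probability $1-o(1)$ at most $\sqrt K$ played bits equal one. Fix a $\mathcal V$ with both properties.

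*Bounding $\Phi$ for one history.* Let $M_j\le T$ be the number of distinct contexts at which arm $j$ appears in $h$, and let $M=\sum_jM_j$. Let $k$ count the distinct pairs $(t,j)$ in $h$ with $Z_{t,j}=1$. By (5), for every $a\in\{-1,0,1\}^K$, the regret of $P$ against $\frac14+ua_j+\frac12Z_{t,j}$ is at most

$$8\big(K\ln3+k\ln K+2M/K\big).$$

Let $S_j=\sum(y-\frac14-\frac12Z_{t,j})$, summed over the examples of arm $j$. Call $j$ *wrong* if $\tau_jS_j\le0$. For a wrong arm, replacing $\tau_j$ by $0$ lowers the loss by at least $M_ju^2-2u\tau_jS_j\ge M_ju^2$. Taking $a_j=0$ on the wrong arms and $a_j=\tau_j$ elsewhere gives

$$\Phi(h)\le9K+8k\ln K+\frac{16M}K-u^2\sum_{j\text{ wrong}}M_j.\tag{6}$$

Let $k'$ be the part of $k$ that comes from unplayed bits. Then $\mathbb E[e^{k'}\mid\mathcal V]\le e^{6M/K}$. Except with probability $e^{-2\sqrt K}$, it follows that

$$k\le6M/K+3\sqrt K.$$

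Next condition also on $Z$, which fixes every $S_j$. The unexposed arms are wrong independently, each with probability at least $1/4$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$\mathbb E\Big[\exp\Big(-\sum_{j\text{ wrong}}M_j/T\Big)\Bigm|\mathcal V,Z\Big]\le\exp\Big(-\frac{M-T\sqrt K}{8T}\Big).$$

Except with probability $e^{-2\sqrt K}$, we thus have $\sum_{j\text{ wrong}}M_j\ge M/8-3T\sqrt K$. Substituting both estimates into (6) gives

$$\Phi(h)\le9K+\frac MK\big(48\ln K+16-64\ln K\big)+24\sqrt K\ln K+3u^2T\sqrt K.$$

The coefficient of $M$ is negative, and the last two terms are $o(K)$. Hence $\Phi(h)\le10K$ for large $K$.

A union bound over the at most $e^{\sqrt K}$ histories adds failure probability at most $2e^{-\sqrt K}$. The real run therefore has expected regret at least $(0.3-o(1))T\ge T/4$. Averaging over $(Z,\tau)$ yields a fixed instance and oracle. ∎
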